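# UNIVERSALITY OF THE GENERALIZATION ERROR OF THREE LAYERED LEARNING MODELS WITH SPARSE INPUTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main term of the Bayesian generalization error is given by the maximum pole $-\lambda$ of a zeta function. Aoyagi and Watanabe studied a family of such zeta functions for two hidden units and proposed an extension to arbitrary hidden layers. We show that this extension contains the corresponding problem for every real polynomial map $F$ with a nonempty compact zero set. With two input units and suitable layer sizes and true constants, we obtain $\lambda=\lambda_F/3+c/6$ for an explicit integer $c$, and the pole has the same order as that of $F$. The family describes inputs on the coordinate axes. On a suitable finite set of inputs with at most two nonzero coordinates, a tanh network with two hidden units and one output already realizes $\lambda_F$, up to an explicit half-integer, together with its order. As consequences, computing $\lambda$ in the family is hard for the existential theory of the reals, and some of the two-unit networks need exponentially many blowing ups along submanifolds of the zero set. Inputs with a positive density on the whole input space are not covered.

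**KEY WORDS**

Generalization error, Bayesian estimation, zeta function, resolution of singularities, universality, von Staudt construction.

## 1 Introduction

A layered neural network can have a singular Fisher matrix, and then the number of its parameters does not determine how fast it learns. Consider the three layered network

$$f_k(x,w)=\sum_{i=1}^{H'}a_{ki}\tanh\Big(\sum_{j=1}^N b_{ij}x_j\Big),\qquad 1\le k\le M,$$

with parameter $w=(a,b)$, input distribution $q$ and standard normal output noise. For a true parameter $w^*$ and a prior density $\psi$, the Kullback function and the zeta function are

$$K(w)=\frac12\int\|f(x,w)-f(x,w^*)\|^2\,dq(x),\qquad J(z)=\int K(w)^z\psi(w)\,dw. \tag{1}$$

Let $-\lambda$ be the maximum pole of $J$ and $\theta$ its order. With $n$ samples, the Bayesian generalization error is $\lambda/n+o(1/n)$, and the normalized mean stochastic complexity is $\lambda\log n-(\theta-1)\log\log n+O(1)$ [2, 3].

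Aoyagi and Watanabe [1] studied the zeta functions of

$$K(a,b)=\sum_{n=1}^{H}\sum_{k=1}^{M}\sum_{j=1}^{N}\Big(\sum_{i=1}^{H}a_{ki}b_{ij}^{\,p(n-1)+1}\Big)^2. \tag{2}$$

Here $H'\le H\le 2H'$, and the entries with $i>H'$ are constants which describe the true distribution. By recursive blowing up, they obtained short tables of $\lambda$ and $\theta$ for $H'=2$, $H\le3$ and all $M,N,p$. In these tables $\theta\le2$. They closed by proposing to extend the method to arbitrary $H$ and $H'$.

The function (2) has no monomial which mixes different input coordinates. For $p=2$, the one-input case [2, 4], applied to each axis, shows that (2) is comparable to the Kullback function in (1) when the inputs lie on the coordinate axes, with a compactly supported density on each axis. Inputs with a density on $\mathbb R^N$ also give mixed monomials, which later work includes. Aoyagi solved the case $N=1$, where the two versions agree [4]. For the version with mixed monomials, exact values for small hidden layers and general upper bounds are given in [5, 6].

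In this paper, we show that the tables of [1] cannot be extended in either of two directions without solving the problem for general polynomials. In the first direction, we keep (2), take $N=2$, and let $M$ and $H'$ grow. In the second, we keep two hidden units, take one output and two true units, and allow finitely many inputs with at most two nonzero coordinates. Both results concern the global pole, so we have to control every parameter which realizes the true distribution.

The restriction on the inputs is essential. Our true networks have no redundant unit, so their Fisher matrices would be positive definite under a positive continuous input density [7].

The idea of encoding arbitrary equations in a special family comes from Mnëv's universality theorem [8] and from Vakil's "Murphy's law" for singularities [9]. The point and line constructions in Section 5 are the classical ones of von Staudt. The closest result that we know for networks is by Bertschinger et al. [10]. They prove hardness and algebraic universality for fitting data by ReLU networks of growing width. Their result concerns the existence and the field of definition of optimal weights, and does not treat zeta functions.

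## 2 Resolution of singularities

Blowing up along a submanifold $\{y_1=\dots=y_k=0\}$ is described by $k$ charts. In the first chart, $y_2,\dots,y_k$ are replaced by $y_2/y_1,\dots,y_k/y_1$, and the other charts are similar. A function is *normal crossing* if, in suitable coordinates centered at each point, it is a monomial times a nonvanishing function.

Let $K\ge0$ be analytic and not identically zero. By Hironaka's theorem [11], it becomes normal crossing locally after a proper analytic modification. This defines the local pair $(\lambda_w,\theta_w)$ at each zero $w$, by using a prior which is positive at $w$ and has small support.

When $K^{-1}(0)$ is nonempty and compact, $(\lambda,\theta)$ always refers to a smooth prior with compact support which is positive on $K^{-1}(0)$. We write $K\asymp K'$ if each is bounded by a constant multiple of the other. We use the following standard facts.

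**Lemma 1** [3, 12]

*(a) The local pair is unchanged by analytic changes of coordinates, by adding variables on which $K$ does not depend, and by replacing $K$ with an analytic $K'\asymp K$. In particular, the pair of $\|G\|^2$ depends only on the ideal $\langle G\rangle$ generated by the components of $G$.*

*(b) For a sum of nonnegative functions of disjoint sets of variables, both $\lambda_w$ and $\theta_w-1$ are additive. In particular, adding the squares of $c$ new variables adds $c/2$ to $\lambda_w$ and preserves $\theta_w$.*

*(c) If $K^{-1}(0)$ is nonempty and compact, then $\lambda=\min_w\lambda_w$ and $\theta=\max\{\theta_w:\lambda_w=\lambda\}$. In a compact neighborhood of $K^{-1}(0)$,*

$$\mathrm{vol}\{K\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}\qquad(\varepsilon\to0).$$

## 3 Main Results

Let $F=(F_1,\dots,F_r)$ be real polynomials in $t=(t_1,\dots,t_d)$, $d\ge1$, and let $Z$ be their real zero set. If $Z$ is nonempty and compact, denote the pair of $\|F\|^2$ by $(\lambda_F,\theta_F)$. Since $F$ is locally Lipschitz, Lemma 1 (c) gives $\lambda_F\le d/2$.

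A *program of length $m$* for $F$ is a list of polynomials $s_1,\dots,s_m$ which contains $F_1,\dots,F_r$ and has the following form. The first $d$ members are $t_1,\dots,t_d$. Each later member is a real constant, or the difference or product of two earlier members, which may be equal.

**Main Theorem 1** *Let $p\ge1$ and $N\ge2$. Suppose that $Z$ is nonempty and compact and that $F$ has a program of length $m$. Then there are $M\le H'\le 24m+10$ and constants, with $H=2H'$, such that (2) has finitely many zeros and*

$$\lambda=\frac{\lambda_F}{3}+\frac c6,\qquad\theta=\theta_F .$$

*The constants and the integer $c$ are obtained explicitly from the program and an upper bound for the $|s_k|$ on $Z$.*

Denote the unit vectors of $\mathbb R^N$ by $e_1,\dots,e_N$.

**Main Theorem 2** *Under the same assumptions on $F$, there are $N\le6m+8$, a finite set*

$$\mathcal X\subset\{ke_j:1\le k\le4,\ 1\le j\le N\}\cup\{e_i+e_j:i\ne j\}$$

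*and a true parameter of the network*

$$f(x,w)=a_1\tanh(b_1\cdot x)+a_2\tanh(b_2\cdot x)$$

*with the following properties for every input distribution whose support is $\mathcal X$.*

*(a) The zero set of the Kullback function consists of eight disjoint copies of $Z$.*

*(b) Near each zero there are analytic coordinates $(\xi,t)\in\mathbb R^{2N+2-d}\times\mathbb R^d$ in which $K\asymp\|\xi\|^2+\|F(t)\|^2$.*

*(c) $\lambda=N+1-d/2+\lambda_F$ and $\theta=\theta_F$.*

**Remark.** Every local polynomial pair is covered as well. Let $F\not\equiv0$ and $F(t_0)=0$, with no assumption on $Z$. Add two variables $t',t''$ and the equation $\|t-t_0\|^2+t'^2+t''^2=\varrho^2$, with $\varrho>0$ small. The surface measure of this sphere projects to a constant multiple of the Lebesgue measure on the ball $\|t-t_0\|\le\varrho$. By Lemma 1, the new system has the pair $(\lambda_{t_0}+1/2,\theta_{t_0})$, and its zero set is compact.

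**Example 1**

Take positive integers $k,l,\theta$ and put $D=\theta+k-1$. Let $F$ consist of

$$t_i^2+t_i'^2-1\ \ (1\le i\le D),\qquad(t_1\cdots t_\theta)^l,\qquad t_i^l\ \ (\theta<i\le D).$$

Lemma 1 gives $\lambda_F=D/2+k/(2l)$ and $\theta_F=\theta$. Hence every order $\theta$ occurs together with every rational residue of $\lambda$, modulo $1/6$ in Main Theorem 1 and modulo $1/2$ in Main Theorem 2.

**Example 2**

By repeated squaring, $F=t^{2^l}$ has a program of length $l+1$. Main Theorem 2 gives a network with two hidden units, $N\le6l+14$ and

$$\lambda=N+\frac12+\frac1{2^{l+1}}.$$

The constructions also give two lower bounds. The first applies to any algorithm, and the second to the method of blowing up.

**Corollary 1** *Fix $p\ge1$ and $N\ge2$. Given $M,H,H'$, rational constants in (2) and a rational $\lambda_0$, deciding whether $\lambda<\lambda_0$ is hard for the existential theory of the reals, and hence NP-hard. This holds even when (2) is known to have a finite nonempty zero set.*

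**Corollary 2** *Let $K$ be the Kullback function of Example 2. Let $\pi$ be a composition of $n$ blowing ups, each along a closed submanifold on which the pull-back of $K$ vanishes. If $K\circ\pi$ is normal crossing, then $n\ge2^l-1$.*

## 4 Proof of Main Theorem 1

The first input coordinate will force the output weights to equal a chosen matrix $A$. In the second coordinate all true units coincide. This leaves the equations $A\delta^l=0$, where $\delta^l$ denotes the coordinatewise power. We first choose $A$ so that the equations with $l=1,2$ encode $F$. For use in Corollary 1, we allow $Z$ to be empty in this section.

**Step 1. The matrix $A$.**

Insert $s_i-s_j$ before each product $s_is_j$ in the program. This at most doubles the length, which we again call $m$. Since $2s_is_j=s_i^2+s_j^2-(s_i-s_j)^2$, each step of the program is an equation of the form

$$\sum_i\alpha_is_i^2+\sum_i\beta_is_i+\gamma=0. \tag{3}$$

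Add the equations $s_k=0$ for the members which are $F_1,\dots,F_r$. These also have the form (3). Fix $B\ge1$ with $|s_k|\le B$ on $Z$ for all $k$.

Put $h=12m+10$, and name the coordinates of $\delta\in\mathbb R^h$ as follows:

$$\tau,\tau',\sigma,\sigma';\qquad u_k,u_k^+,u_k^-,v_k,v_k^+,v_k^-\ \ (1\le k\le m);\qquad\eta_1,\dots,\eta_{6m+6}.$$

Number the coordinates other than $\tau,\tau'$ as $\delta_1,\dots,\delta_{h-2}$. Set $\Omega=\sum_{i=1}^{h-2}3^i$, $R=3\Omega^2(B+1)^2$ and

$$P(x)=(x,x^2),\qquad E_1=\frac{P(\tau)-P(\tau')}2,\qquad E_2=\frac{P(\tau)+P(\tau')}2 .$$

Consider the following relations in $\mathbb R^2$.

(R1) $P(\sigma)=3P(\tau)+P(\tau')$ and $P(\sigma')=P(\tau)+3P(\tau')$.

(R2) For each $k$, $P(u_k^+)+P(u_k^-)-2P(u_k)=2E_2$, and the same with $v$ in place of $u$.

(R3) For each $k$, $P(u_k^+)-P(u_k^-)+P(v_k^+)-P(v_k^-)=4E_1$.

(R4) For each equation (3),

$$\sum_i\frac{\alpha_i}2\big(P(u_i)+P(v_i)\big)+\sum_i\frac{\beta_i}4\big(P(u_i^+)-P(u_i^-)-2E_1\big)+\gamma E_2=0.$$

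(R5) $\sum_{i=1}^{h-2}3^iP(\delta_i)=RE_2$.

Each is a linear relation with constant coefficients among the $h$ vectors $P(\cdot)$. Let the rows of the $M\times h$ matrix $A$ be a basis chosen from these coefficient vectors. Then the two components of all the relations generate the ideal of

$$G(\delta)=(A\delta,A\delta^2).$$

**Lemma 2** *Put $c_0=6m+5-d$.*

*(a) No nonzero vector with entries in $\{0,\pm1,\pm2\}$ lies in $\ker A$.*

*(b) The only common real zero of $A\delta$, $A\delta^2$ and $A\delta^3$ is $0$.*

*(c) Near each zero $\delta\ne0$ of $G$, there are analytic coordinates $(\xi,t,\zeta)$, with $\xi\in\mathbb R^{c_0}$, such that $\langle G\rangle=\langle\xi,F(t)\rangle$. The values of $t$ at these zeros are exactly the points of $Z$.*

*Proof.* (a) Let $\delta\in\ker A$ have such entries. The first component of (R5) is $\sum3^i\delta_i=R(\tau+\tau')/2$. Since $R/2>2\Omega$, both sides vanish. Divisibility by 3 gives $\delta_1=\dots=\delta_{h-2}=0$ in turn. Now (R1) gives $3\tau+\tau'=0$, so $\tau=\tau'=0$.

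(b) After $\sigma$ and $\sigma'$ are eliminated, (R1) becomes

$$\tau(\tau+\tau')=\tau'(\tau+\tau')=0.$$

Thus $\tau'=-\tau$ at a zero of $G$. If $\tau=0$, the second component of (R5) gives $\delta=0$. So at a zero $\delta\ne0$ we have $\tau\ne0$ and $\sigma=2\tau$. Then $\sigma^3-3\tau^3-\tau'^3=6\tau^3\ne0$, and hence $A\delta^3\ne0$.

(c) We work near a zero $\delta\ne0$, where $\tau$ is invertible. The ideal of (R1) is generated by

$$\tau+\tau',\qquad\sigma-2\tau,\qquad\sigma'+2\tau. \tag{4}$$

Modulo (4), we have $E_1=(\tau,0)$ and $E_2=(0,\tau^2)$. So (R2) says

$$u_k^++u_k^-=2u_k,\qquad(u_k^+-u_k^-)^2=4\tau^2,$$

and similarly for $v$. At our zero, the first component of (R3) forces both differences to equal $2\tau$. The factors $u_k^+-u_k^-+2\tau$ and $v_k^+-v_k^-+2\tau$ are therefore invertible, and we cancel them. The second component of (R3) then becomes $4\tau(u_k+v_k)=0$. Thus (R2) and (R3) add exactly the $5m$ generators

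$$u_k^\pm-(u_k\pm\tau),\qquad v_k^\pm-(v_k\pm\tau),\qquad u_k+v_k. \tag{5}$$

Modulo (4) and (5), the first component of (R4) vanishes. The second is $\tau^2$ times the left side of (3), evaluated at $s_i=u_i/\tau$. Put $t=(u_1,\dots,u_d)/\tau$. By successive substitution, (R4) adds exactly $F(t)$ and the $m-d$ generators

$$u_k/\tau-s_k(t),\qquad d<k\le m. \tag{6}$$

It remains to consider (R5). By homogeneity, take $\tau=1$. Let $t\in Z$, and let (4)–(6) vanish. Then all coordinates other than the $\eta_i$ are determined and have absolute value at most $B+1$. If $\omega_i$ denotes the weight of $\eta_i$, then (R5) reads

$$\sum\omega_i\eta_i=-S_1,\qquad\sum\omega_i\eta_i^2=R-S_2,$$

where $|S_1|\le\Omega(B+1)$ and $0\le S_2\le\Omega(B+1)^2$.

On the hyperplane given by the first equation, the minimum of $\sum\omega_i\eta_i^2$ is $S_1^2/\sum\omega_i<R-S_2$. It is attained at the vector whose entries are all equal. Hence solutions exist for every $t\in Z$, and no solution has all entries equal. The gradients $(\omega_i)$ and $(2\omega_i\eta_i)$ are therefore independent at every solution.

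Let $\xi$ consist of (4), (5), (6) and the two components of (R5). Their number is $3+5m+(m-d)+2=c_0$. Together with $t$, $\tau$ and all but two suitable $\eta_i$, they form local coordinates. ∎

**Step 2. The zeros of $K$.**

Write $a_i$ and $A_i$ for the $i$th columns of $a$ and $A$. Take $H'=h$, $H=2h$ and the constants

$$a_{h+i}=-A_i,\qquad b_{h+i,2}=1,\qquad b_{h+i,j}=i\ \ (j\ne2),\qquad1\le i\le h.$$

By the Vandermonde determinant, $K=0$ if and only if

$$\sum_{i\le H:\ b_{ij}^p=x}b_{ij}a_i=0\qquad\text{for every $j$ and every real $x$}. \tag{7}$$

Let $j\ne2$. By Lemma 2 (a), every $A_i$ is nonzero. So each of the $h$ numbers $1^p,\dots,h^p$ must occur among $b_{1j}^p,\dots,b_{hj}^p$. It follows that the pairs $(a_i,b_{ij})$, $i\le h$, equal the pairs $(A_i,i)$ up to their order and, for even $p$, the sign of each pair.

Permuting the units preserves $K$, and for even $p$ so does changing the signs of all weights of one unit. Using these symmetries, we may assume that $a_i=A_i$ and $b_{i1}=i$ for $i\le h$. Lemma 2 (a) excludes $A_i=\pm A_{i'}$ for $i\neq i'$, so $b_{ij}=i$ for every $j\ne2$.

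Let $j=2$. If some $b_{i2}^p$ were different from 0 and 1, then (7) would give a nontrivial relation $\sum\pm A_i=0$, contrary to Lemma 2 (a). Hence $b_{i2}\in\{0,\pm1\}$, and the term $n=1$ of (2) gives $\sum_{i\le h}(b_{i2}-1)A_i=0$. By Lemma 2 (a) again, all $b_{i2}$ equal 1.

The zero set is thus a single orbit of a finite symmetry group. It suffices to study the point just found.

**Step 3. The local form of $K$.**

For $j\ne2$, use the local coordinates $g_i=b_{ij}a_i$ and $x_i=b_{ij}^p$. The differentials of $\sum_{i\le h}g_ix_i^{n-1}$ are

$$\sum_{i\le h}\big(x_i^{n-1}dg_i+(n-1)x_i^{n-2}g_i\,dx_i\big),\qquad1\le n\le2h.$$

The confluent Vandermonde matrix is invertible and $g_i\ne0$. So these differentials vanish together only if all $dg_i$ and $dx_i$ vanish. Hence the terms of (2) with $j\ne2$ generate the ideal of the $(M+N-1)h$ coordinates $a_{ki}-A_{ki}$ and $b_{ij}-i$, $j\ne2$. We may therefore put $a_i=A_i$ in the remaining terms.

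Write $(b_{i2})_{i\le h}=\mathbf 1+\delta$. The remaining terms are the squared norms of

$$\sum_{l=1}^3\binom{p(n-1)+1}{l}A\delta^l+O(\|\delta\|^4),\qquad1\le n\le H. \tag{8}$$

The coefficient matrix for $n=1,2,3$ is invertible. Indeed, a nontrivial combination of $\binom x1,\binom x2,\binom x3$ has degree at most three and vanishes at 0, so it cannot have three positive roots.

By Lemma 2 (b) and homogeneity, $\sum_{l\le3}\|A\delta^l\|$ is at least a positive constant times $\|\delta\|^3$ for $\|\delta\|\le1$. The error terms in (8) are therefore negligible, and the remaining part of $K$ is comparable to $\|G(\delta)\|^2+\|\delta\|^6$.

Let $V=\ker A$ and $\nu=\dim V=h-M$. Write $\delta=x+y$ with $x\in V$ and $y\in V^\perp$, and put $Q(x)=Ax^2$. Then $\langle G\rangle=\langle y,Q(x)\rangle$, and

$$\|G(\delta)\|^2+\|\delta\|^6\asymp\|y\|^2+K_1(x),\qquad K_1(x)=\|Q(x)\|^2+\|x\|^6 .$$

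By Lemma 1,

$$\lambda=\frac{(M+N-1)h+M}2+\lambda(K_1),\qquad\theta=\theta(K_1). \tag{9}$$

**Step 4. The pole.**

Assume $Z\ne\emptyset$. The map $Q$ is not identically zero, since by (R5) it does not vanish at the nonzero vectors of $V$ supported on the $\eta_i$. It is homogeneous, so away from the origin its ideal does not involve the radial variable.

Compare $\langle G\rangle=\langle y,Q\rangle$ with Lemma 2 (c). By Lemma 1, the function $\|Q\|^2$ on the unit sphere of $V$ has the pair $(\mu/2,\theta_F)$, where

$$\mu=c_0+2\lambda_F-M.$$

Since $2\lambda_F\le d$, we have

$$2\mu\le12m+10-2M<\nu. \tag{10}$$

Let $\Phi(s)$ be the measure of $\{\|Q\|\le s\}$ on this sphere. It is bounded, and $\Phi(s)\asymp s^\mu(1+|\log s|)^{\theta_F-1}$ for $0<s\le1$. In polar coordinates,

$$\mathrm{vol}\{x\in V:\|Q(x)\|\le\varepsilon,\ \|x\|^3\le\varepsilon\}=\int_0^{\varepsilon^{1/3}}\rho^{\nu-1}\Phi(\varepsilon/\rho^2)\,d\rho .$$

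By (10), the range $\varepsilon^{1/2}\le\rho\le\varepsilon^{1/3}$ contributes at most a constant times

$$\varepsilon^\mu|\log\varepsilon|^{\theta_F-1}\int_0^{\varepsilon^{1/3}}\rho^{\nu-2\mu-1}d\rho\ \asymp\ \varepsilon^{(\nu+\mu)/3}|\log\varepsilon|^{\theta_F-1}.$$

The range $\varepsilon^{1/3}/2\le\rho\le\varepsilon^{1/3}$ gives a lower bound of the same order. The range $\rho\le\varepsilon^{1/2}$ contributes $O(\varepsilon^{\nu/2})$, which is smaller by (10).

By Lemma 1 (c), $\lambda(K_1)=(\nu+\mu)/6$ and $\theta(K_1)=\theta_F$. Substituting in (9) proves the theorem, with

$$c=3(M+N-1)h+h+M+c_0 .\qquad∎$$

**Proof of Corollary 1.**

If $Z$ is empty, Lemma 2 (c) shows that $\|Q(x)\|\asymp\|x\|^2$, so $\lambda(K_1)=\nu/4$. If $Z$ is nonempty, (10) gives $\lambda(K_1)<\nu/4$. Hence $Z\ne\emptyset$ if and only if

$$\lambda<\lambda_0:=\frac{(M+N-1)h+M}2+\frac\nu4 .$$

By [13], it is complete for the existential theory of the reals to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution with all $t_i\in[1/2,2]$. Express the range conditions by $(t_i-\frac12)(2-t_i)=t_i'^2$ with new variables $t_i'$. The resulting zero set is compact, and the obvious program has an absolute bound $B$. The constants of Step 2 and $\lambda_0$ are then rational and computable in polynomial time. ∎

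## 5 Proof of Main Theorem 2

Inputs on the axes will fix the output weights and some of the input weights. Each input $e_i+e_j$ will then say that a point lies on a line. For the first part, we need the following lemma.

**Lemma 3** *Let $\gamma(b)=(\tanh b,\tanh2b,\tanh3b,\tanh4b)$, and let $\beta_1,\dots,\beta_4$ be distinct positive numbers. Then $\gamma(\beta_1),\dots,\gamma(\beta_4)$ are linearly independent, and so are $\gamma(\beta_1),\gamma'(\beta_1),\gamma(\beta_2),\gamma'(\beta_2)$.*

*Proof.* It suffices to show that a nontrivial combination $\sum_{k=1}^4c_k\tanh kb$ has at most three positive zeros, counted with multiplicity. Divide it by $\tanh b$ and put $v=\tanh^2b$. We obtain

$$c_1+\frac{2c_2}{1+v}+\frac{c_3(3+v)}{1+3v}+\frac{4c_4(1+v)}{1+6v+v^2}=\frac{U(v)}{(1+v)(1+3v)(1+6v+v^2)},$$

where $\deg U\le4$. The fractions on the left have different poles, so $U\ne0$. At $v_\pm=-3\pm2\sqrt2$,

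$$U(v_\pm)=4c_4(1+v_\pm)^2(1+3v_\pm).$$

Since $v_-<-1/3<v_+<0$, these two values are zero or have opposite signs. So $U$ has a negative root, and at most three roots in $(0,1)$. ∎

**Step 1. A configuration of points and lines.**

We work in the real projective plane, with affine coordinates $(x,y)$. A number $s$ is represented by the line $L(s)=\{y=s\}$.

The *fixed elements* are the origin $O$, the three points at infinity in the horizontal, vertical and $(1,1)$ directions, the lines $x=0$, $x=1$, $y=x$, $y=-x$, and the lines $L(s)$ for the constants of the program. Drawing a line in one of these three directions means joining with the corresponding point at infinity. We follow the program with these constructions.

(I) *Variable.* Choose a point $(-t_i,t_i)$ on $y=-x$. The horizontal line through it is $L(t_i)$.

(II) *Difference.* Intersect $L(s)$ with $y=x$ and draw the vertical line $x=s$. It meets $L(s')$ at $(s,s')$. The line of slope 1 through this point meets $x=0$ at $(0,s'-s)$. The horizontal line through that point is $L(s'-s)$.

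(III) *Product.* Construct $x=s$ as above. Intersect $L(s')$ with $x=1$ and join the result to $O$. The line obtained is $y=s'x$, which meets $x=s$ at $(s,ss')$. The horizontal line through that point is $L(ss')$.

Every join or intersection here involves two distinct elements, for all real $s,s'$. Finally, we impose the *test incidences* $O\in L(F_k(t))$, $1\le k\le r$.

Number the elements $1,\dots,N$ in the order of construction, keeping elements separate even if they happen to coincide. Then $N\le6m+8$. Let $\Gamma$ be the set of pairs of elements whose incidence is used in (I)–(III) or in a test.

**Step 2. Positive coordinates.**

Take $B\ge1$ with $|s_k|\le B$ on $Z$. For $t\in Z$, all finite points of the configuration lie in $[-B,B]^2$. All its lines have one of the forms $x=s$, $y=s$, $y=x+s$, $y=sx$, with $|s|\le B$.

So the point $C=(2B,4B^2)$ lies on none of these lines. The line $\Lambda=\{x+y=2B+4B^2\}$ through $C$ contains none of the points, including the three at infinity. However, $\Lambda$ does contain the point at infinity of $y=-x$.

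Choose affine coordinates $(x',y')$ on the complement of $\Lambda$ in which $C$ is the vertical direction. For $t\in Z$, every line of the configuration has the form $y'=\alpha x'+\beta$. By compactness, the numbers $x',y',\alpha,\beta$ which occur are bounded.

For small $\varepsilon>0$, assign to a point and to a line, respectively, the pairs

$$(X,Y)=\frac14\big(1+\varepsilon x'+\varepsilon^2y',\ 1-\varepsilon x'+\varepsilon^2y'\big),\qquad(X,Y)=\frac2{1+\varepsilon^2\beta}\,(1-\varepsilon\alpha,\ 1+\varepsilon\alpha).$$

These formulas make the open positive quadrant an analytic chart of points outside $\Lambda$, and also an analytic chart of lines. For a point $i$ and a line $j$,

$$I_{ij}:=X_iX_j+Y_iY_j-1=\frac{\varepsilon^2(y'-\alpha x'-\beta)}{1+\varepsilon^2\beta}.$$

Thus $I_{ij}$ is the incidence equation, up to a nonvanishing factor.

Identify the quadrant of the element $j$ with the plane of weights $(b_{1j},b_{2j})$ by

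$$X_j=\sqrt2\,e^{2b_{1j}+2b_{2j}},\qquad Y_j=e^{2b_{2j}}.$$

As $\varepsilon\to0$, the pairs $(X,Y)$ tend to $(\frac14,\frac14)$ for points and to $(2,2)$ for lines, uniformly for $t\in Z$. The weights tend to $(-\frac14,-1)\log2$ and $(-\frac14,\frac12)\log2$, respectively. Fix $\varepsilon$ so small that, for every $t\in Z$, all pairs $(X_j,Y_j)$ are positive and $0<|b_{1j}|<|b_{2j}|$.

**Step 3. The network and its zeros.**

Choose $t^*\in Z$. Let $b^*$ be the weights of its configuration, and let $a^*=(1,2)$. Put

$$\mathcal X=\{ke_j:1\le k\le4,\ j\text{ a fixed element}\}\cup\{e_i+e_j:\{i,j\}\in\Gamma\}.$$

For every input distribution with this support,

$$K\asymp\sum_{x\in\mathcal X}\big(f(x,w)-f(x,w^*)\big)^2 .$$

Suppose that $a=a^*$, and put $S=e^{2(b_{1i}+b_{1j})}$ and $T=e^{2(b_{2i}+b_{2j})}$. Then

$$f(e_i+e_j,w)+1=4-\frac2{S+1}-\frac4{T+1}=\frac{2(2ST+T-1)}{(S+1)(T+1)}=\frac{2I_{ij}}{(S+1)(T+1)}. \tag{11}$$

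In particular, the true output is $-1$ at every input which comes from $\Gamma$.

Now let $K(w)=0$. For each fixed element $j$,

$$a_1\gamma(b_{1j})+a_2\gamma(b_{2j})=\gamma(b^*_{1j})+2\gamma(b^*_{2j}).$$

Since $\gamma$ is odd, Lemma 3 shows that the two pairs $(a_i,b_{ij})$ equal the true pairs up to order and signs. Exchanging the two units and changing their signs generate eight symmetries of the network. Exactly one of them brings $a$ to $(1,2)$. After it is applied, the weights of every fixed element have their true values.

By (11), all incidences in $\Gamma$ hold. The points chosen in (I) lie on $y=-x$ and outside $\Lambda$. Hence they are finite points and define some $t\in\mathbb R^d$. The constructions determine every other element from $t$, and the tests give $F(t)=0$.

Conversely, every $t\in Z$ gives a zero by Step 2. This proves (a).

**Step 4. The local form of $K$.**

Consider a zero with $a=a^*$. By the second assertion of Lemma 3, the equations from the axes generate the ideal of

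$$a-a^*,\qquad b_{ij}-b^*_{ij}\quad(i=1,2,\ j\text{ a fixed element}). \tag{12}$$

Modulo (12), the other equations are nonvanishing multiples of the $I_{ij}$, by (11).

For a point chosen in (I), use its incidence function and its $y$-coordinate $t_i$ as local coordinates. For each constructed element, use its two defining incidence functions. These have independent differentials with respect to that element, because two distinct lines meet transversally, and dually for two distinct points.

The full Jacobian is block triangular with invertible diagonal blocks. We therefore obtain local coordinates $(\xi,t)$, where $\xi$ consists of (12) and all the defining incidence functions. On $\xi=0$, the $k$th test function is a nonvanishing multiple of $F_k(t)$. The whole ideal is thus $\langle\xi,F(t)\rangle$, which proves (b). Every point of $Z$ occurs, so (c) follows from Lemma 1. ∎

**Proof of Corollary 2.**

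Here $K$ has finitely many zeros, and $K\asymp\|\xi\|^2+t^{2^{l+1}}$ near $w^*$. Consider the two arcs

$$t=\rho,\ \ \xi=0\qquad\text{and}\qquad t=\rho,\ \ \xi=(\rho^{n+1},0,\dots,0).$$

We claim that after $i\le n$ blowing ups their lifts agree modulo $\rho^{n+1-i}$. This is clear for $i=0$. Assume it for some $i<n$. If the common initial point of the lifts is outside the next center, nothing changes near it.

Otherwise, write the center locally as $\{y_1=\dots=y_k=0\}$. It is mapped to the isolated zero $w^*$, so the pull-back of $t$ lies in $\langle y_1,\dots,y_k\rangle$. Since $t=\rho$, one of the $y_j$, say $y_1$, has order one along the first arc. It also has order one along the second, because the arcs agree modulo $\rho^2$. The new coordinates $y_j/y_1$ therefore agree modulo $\rho^{n-i}$, which proves the claim.

After all $n$ steps, the lifts still have the same initial point. Near that point, $K\circ\pi$ is a nonvanishing function times a monomial. The pull-back of $t$ vanishes on the zero set of this monomial, so it is divisible by the product of the variables which occur in it. As $t$ has order one along both arcs, exactly one variable occurs, and it has order one along both.

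Thus $K$ has the same order along the two arcs. These orders are $2^{l+1}$ and $2\min(2^l,n+1)$, so $n+1\ge2^l$. ∎

## 6 Conclusion

We have shown that the zeta functions of [1], with arbitrary layer sizes and true constants, encode the maximum pole and its order for every polynomial map with a nonempty compact zero set. This happens with two input units, whereas one input unit admits a closed formula [4]. On suitable finite input sets, the same is true of a tanh network with two hidden units and one output. Therefore a formula for the generalization error which covers all true parameters in either setting would also determine $\lambda_F$ for all such polynomial maps.

The theorems do not exclude closed formulas for special true distributions, such as the zero function, or for inputs with a positive density. Our constructions leave open whether the number of outputs in Main Theorem 1 can be bounded.

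## References

[1] M. Aoyagi and S. Watanabe, Generalization error of three layered learning model in Bayesian estimation, *Proc. IASTED International Conference on Computational Intelligence*, San Francisco, 2006.

[2] S. Watanabe, Algebraic analysis for nonidentifiable learning machines, *Neural Computation*, 13 (4), 2001, 899-933.

[3] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[4] M. Aoyagi, Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three layered neural network in Bayesian estimation, *International Journal of Pure and Applied Mathematics*, 52 (2), 2009, 177-204.

[5] M. Aoyagi, Learning coefficient of Vandermonde matrix-type singularities in model selection, *Entropy*, 21 (6), 2019, 561.

[6] Y. Kurumadani, Upper bounds for local learning coefficients of three-layer neural networks, arXiv:2603.12785, 2026.

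[7] K. Fukumizu, A regularity condition of the information matrix of a multilayer perceptron network, *Neural Networks*, 9 (5), 1996, 871-879.

[8] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Mathematics*, 1346, 1988, 527-543.

[9] R. Vakil, Murphy's law in algebraic geometry: badly-behaved deformation spaces, *Inventiones Mathematicae*, 164, 2006, 569-590.

[10] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber, Training fully connected neural networks is ∃ℝ-complete, *Advances in Neural Information Processing Systems*, 36, 2023.

[11] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, *Annals of Mathematics*, 79, 1964, 109-326.

[12] S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, *Journal of Algebraic Statistics*, 8 (1), 2017, 22-55.

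[13] M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is ∃ℝ-complete, *Journal of the ACM*, 69 (1), 2022, Article 4.
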